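# Decentralized adaptive synchronization over time-varying links: exact order of the coupling threshold under persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leader-follower synchronization of $d$ nonidentical Lurie systems by the decentralized speed-gradient controller of Fradkov and Junussov is studied. The link weights may vary arbitrarily in time. In addition to the passivity and matching conditions, the node nonlinearity is assumed globally Lipschitz, and the leader signals are assumed bounded, Lipschitz and persistently exciting. The largest weighted in-degree that guarantees global synchronization is shown to have exact order $d^{-1/3}$ if each node measures one output, and $d^{-1/2}$ if it measures two or more. With one output, synchronization can be destroyed by purely attractive coupling in which each node listens to at most one neighbor at a time. The results are applied to a network of Chua circuits.

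## 1 Introduction

Decentralized adaptive control is intended for large networks, so it matters how its guarantees depend on the number of nodes $d$. Fradkov and Junussov [1] proposed an output feedback speed-gradient controller for nonidentical Lurie systems. They proved synchronization when the weighted in-degree of every node is below a bound of order $1/d$. Sufficient conditions for related networks with disturbances and delays were obtained in [2, 3].

The dependence on $d$ looks like an artifact. For constant links it is removed by an M-matrix argument of the kind used in [4]. For time-varying links and known parameters it is removed by a max-type Lyapunov function, as in scalable input-to-state stability [5]. Neither argument applies when the links vary and the nodes adapt, whereas the estimate of [1] is pointwise in time and remains valid. We know of no result showing that any dependence on $d$ is necessary.

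In this paper the dependence is shown to be real, and its order is determined. For every network of this class with a Lipschitz nonlinearity and a bounded, smooth, persistently exciting leader, the threshold has order $d^{-1/3}$ with one measured output and $d^{-1/2}$ with several.

The exponents come from bursts. A bounded input can drive an adaptive node into a burst of height $R$ and duration about $1/R$. The burst can be repeated after a time of order $R^2$ with one output, and of order $R$ with several. Hence about $R^3$, respectively $R^2$, nodes can take turns so that one is always bursting. That node supplies the inputs of the others through links of weight about $1/R$. For one output, optimality of this construction follows from a new estimate: the adaptive loop has finite $L_3$ gain.

Bursting [6], instability under bounded disturbances [7] and slow convergence under persistent excitation [8] are known for a single adaptive loop. Lemma 1 below is a variant of the strict Lyapunov functions of [9, 10]. The new ingredients are Lemmas 2 and 4. The results are illustrated by the Chua network of [1].

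## 2 Auxiliary results

### 2.1 Error model of one node

Norms are Euclidean, $|x|_H^2=x^THx$, and differential inequalities hold almost everywhere. Let $A_L\in\mathbb R^{n\times n}$, $0\ne B_L\in\mathbb R^n$, $C\in\mathbb R^{n\times l}$ of rank $l$, and $g\in\mathbb R^l$ satisfy

$$HA_L+A_L^TH\le-\rho H,\qquad HB_L=Cg \tag{1}$$

for some $H=H^T>0$ and $\rho>0$. In [1] these relations are obtained from frequency conditions by the Yakubovich–Kalman lemma.

Let $\psi_0:\mathbb R^l\to\mathbb R$ be globally Lipschitz and *$g$-monotonically decreasing*, that is, $g^T(y-y')(\psi_0(y)-\psi_0(y'))\le0$. Let $\bar\sigma=\mathrm{col}(\bar y,\bar u):\mathbb R\to\mathbb R^{l+1}$ be continuous, piecewise $C^1$, and bounded together with its derivative. Let it be *persistently exciting*: for some $T$ the matrices $\int_t^{t+T}\bar\sigma\bar\sigma^T$ are positive definite uniformly in $t$. Consider the system with input $w$

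$$
\begin{aligned}
\dot z&=A_Lz+B_L\big[\theta^{-1}\tilde\tau^T\sigma+\psi_0(\bar y+C^Tz)-\psi_0(\bar y)\big]+w,\\
\dot{\tilde\tau}&=-(g^TC^Tz)\,\Gamma\sigma,\qquad \sigma=\mathrm{col}(y,\bar u),\quad y=\bar y+C^Tz .
\end{aligned}\tag{2}
$$

Here $(\theta,\Gamma)$ lies in a fixed compact set $\mathcal K$ of pairs with $\theta>0$, $\Gamma=\Gamma^T>0$.

Positive constants $c$ (small), $K$ (large) and those in $O(\cdot)$ may change from line to line. They depend only on the data in (1), on $\mathcal K$, on the Lipschitz constant of $\psi_0$, and on the bounds and excitation constants of $\bar\sigma$.

Put $\beta=B_L^THB_L$. Fix an invertible matrix $S$ such that the components of $S\sigma$ are $\bar u$, $g^Ty$ and $l-1$ further linear forms in $y$. By Cholesky factorization there is $\Sigma$ such that $\Sigma^T\Sigma=\beta\Gamma/\theta$ and $\Sigma S^{-1}$ is lower triangular with positive diagonal. Let $a$ be the second diagonal entry of $\Sigma S^{-1}$. Introduce

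$$e=a\,g^TC^Tz,\qquad \eta=\Pi z=z-\frac{e}{a\beta}B_L,\qquad \zeta=\Sigma\sigma,\qquad \kappa=\frac{a\beta}{\theta}\Sigma^{-T}\tilde\tau .$$

The map $\Pi$ is the $H$-orthogonal projection along $B_L$. System (2) becomes

$$\dot e=\kappa^T\zeta+f,\qquad \dot\kappa=-e\zeta,\qquad \dot\eta=\Pi(A_Lz+w), \tag{3}$$

where $f=a\,g^TC^Tw+O(|z|)$. Numbering components from zero, write

$$\kappa=\mathrm{col}(h,k,\kappa_2,\dots,\kappa_l),\qquad \zeta=\mathrm{col}(q,\;p+e,\;\zeta_2,\dots,\zeta_l)=\bar\zeta+be+D\eta .$$

Here $\bar\zeta=\Sigma\bar\sigma$ has first two components $q(t)$ and $p(t)$, $b=\mathrm{col}(0,1,b_2,\dots,b_l)$, and $D$ is a constant matrix. The linear map $z\mapsto(\zeta_j-\bar\zeta_j)_{j=1}^l$ is onto $\mathbb R^l$.

Define

$$V=a^2\beta|z|_H^2+|\kappa|^2=e^2+|\kappa|^2+a^2\beta|\eta|_H^2,\qquad v=\frac V{1+V}.$$

From (1) and the properties of $\psi_0$ we get

$$\dot V\le a^2\beta\big(-\rho|z|_H^2+2|z|_H|w|_H\big),\qquad |\dot V|\le K|z|(|z|+|w|), \tag{4}$$

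$$\tfrac{d}{dt}|\eta|_H\le-\tfrac\rho2|\eta|_H+K|e|+|\Pi w|_H . \tag{5}$$

Choose $P$ and $\mu>0$ with $|\bar\zeta|\le P$ and $\int_t^{t+T}\bar\zeta\bar\zeta^T\ge\mu TI$. Then $\mu\le P^2$. The matrix $M(t)=T^{-1}\int_t^{t+T}(t+T-s)\bar\zeta(s)\bar\zeta(s)^Tds$ is bounded and satisfies

$$\dot M\ge\mu I-\bar\zeta\bar\zeta^T. \tag{6}$$

### 2.2 Dissipation inequalities

**Lemma 1.** *There is a function $U(t,z,\kappa)$ with $V/2\le U\le2V$ and*

$$\dot U\le-c(v+|z|^2)+K|w|^2 .$$

*Proof.* Let $Q=e\,\kappa^T\bar\zeta+\kappa^TM\kappa$, so that $|Q|\le KV$. We have $\dot e=\kappa^T\bar\zeta+O(|\kappa||z|+|z|+|w|)$ and $|\dot\kappa|\le K|z|\sqrt{1+V}$. Hence by (6)

$$\dot Q\ge\mu|\kappa|^2-K\sqrt{V(1+V)}\,(|z|+|w|).$$

For $J=Q/(1+V)$, the second inequality in (4) gives

$$\dot J\ge\mu v-K|z|^2-K\sqrt v\,(|z|+|w|)\ge\tfrac\mu2v-K(|z|^2+|w|^2).$$

Take $U=V-\varepsilon J$ with small $\varepsilon>0$ and use the first inequality in (4). □

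In particular, for $w=0$ the function $V$ falls from a level $O(R^2)$ to any fixed positive level in time $O(R^2)$.

**Lemma 2.** *If $l=1$, then for all $t\ge0$*

$$V(t)+\int_0^t|z|^3\le K\Big(1+V(0)^{3/2}+\int_0^t|w|^3\Big).$$

*Proof.* For $l=1$ the first two equations in (3) read

$$\dot e=k(e+p)+hq+f,\qquad \dot k=-e(e+p),\qquad \dot h=-eq. \tag{7}$$

Put $r=(1+e^2+k^2+h^2)^{1/2}$, $s=k/r$ and $N=1+e^2+f^2$. Then

$$r\dot r=ef,\qquad r\dot s=-e(e+p)-\frac{sef}{r},\qquad |r\dot s|\le K(1+e^2)+|f|\le KN .$$

*Step 1.* We construct a function $W$ such that

$$|W|\le Kr^2,\qquad \dot W\ge|e|^3-KN. \tag{8}$$

Let $\delta=\sqrt\mu/(8P)\le1/8$. Choose $C^1$ functions $\chi$ and $\omega\ge0$ with $\chi(s)=\operatorname{sign}s$ for $|s|\ge\delta$, $\omega=1$ for $|s|\le\delta$, and $\omega=0$ for $|s|\ge2\delta$. Put $F(e)=(|e|-P/\delta)_+^2$ and

$$W_1=\chi(s)F(e),\quad W_2=-r^2\int_0^s\omega,\quad W_3=\omega(s)\frac{ehq}{r},\quad W_4=\omega(s)\,rM_{00}.$$

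If $|s|\ge\delta$, then, since $|kp+hq|\le Pr$,

$$\dot W_1\ge2(|e|-P/\delta)_+(\delta r|e|-Pr-|f|)\ge2\delta rF-KN\ge2\delta|e|^3-KN .$$

If $|s|<\delta$, then $|F'\dot e|$, $F|\dot s|$ and $|e|^3$ are each at most $K(re^2+N)$. Thus in both cases

$$\dot W_1\ge2\delta|e|^3-K_1\,\omega re^2-KN \tag{9}$$

with a constant $K_1$.

Next, $e(e+p)\ge(e^2-P^2)/2$ gives

$$\dot W_2\ge\tfrac12\,\omega r(e^2-P^2)-KN .$$

On the support of $\omega$ we have $k^2\le4\delta^2r^2$ and $h^2\ge r^2/2-N$. Therefore

$$
\begin{aligned}
\dot W_3&=\frac\omega r\,hq\,\big(hq+k(e+p)\big)+O(N)\ge\frac{\omega}{2r}\big(h^2q^2-k^2(e+p)^2\big)-KN\\
&\ge\omega r\big(\tfrac14q^2-4\delta^2(e^2+P^2)\big)-KN .
\end{aligned}
$$

By (6), $\dot W_4\ge\omega r(\mu-q^2)-KN$. Hence $W_5=\mu P^{-2}W_2+4W_3+W_4$ satisfies

$$\dot W_5\ge\Big(\frac{\mu}{2P^2}-16\delta^2\Big)\omega r(e^2+P^2)-KN\ge16\delta^2\,\omega re^2-KN .$$

Together with (9), this gives (8) for $W=\big(W_1+K_1W_5/(16\delta^2)\big)/(2\delta)$.

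*Step 2.* Put $Z=v^{1/2}(v+|z|^2+|w|^2)$. Let $\chi_0(r)\in[0,1]$ be a $C^1$ function equal to $0$ for $r\le2$ and to $1$ for $r\ge3$. For $r\ge2$ we have $v\ge3/4$, so $N\le KZ$. For $r\le3$ we have $v\ge e^2/9$, so $|e|^3\le KZ$. Thus (8) implies

$$\tfrac{d}{dt}(\chi_0W)\ge|e|^3-KZ. \tag{10}$$

Now change the supply rate as in [11]. Let $\Phi(U)=\int_0^U\sqrt{u/(1+u)}\,du$. The ratio $\Phi'(U)/v^{1/2}$ lies between $2^{-1/2}$ and $2^{1/2}$. Lemma 1 and Young's inequality $v^{1/2}|w|^2\le\varepsilon v^{3/2}+K_\varepsilon|w|^3$ give

$$\tfrac d{dt}\Phi(U)\le-cZ+K|w|^3. \tag{11}$$

Moreover $|\chi_0W|\le K\Phi(U)$ and $V\le K(1+\Phi(U))$. Integrating (10) and (11), we obtain

$$V(t)+\int_0^t|e|^3\le K\Big(1+V(0)+\int_0^t|w|^3\Big).$$

Finally, (5) bounds the $L_3$ norm of $\eta$ by $K(|\eta(0)|+\|e\|_3+\|w\|_3)$. □

### 2.3 Repeated bursts under bounded inputs

For an interval $I$, denote $\varpi(t)=\min\{1,\operatorname{dist}(t,\partial I)\}$.

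**Lemma 3.** *There is $\varepsilon_0>0$ with the following property. Let $I$ be an interval of length $T+2$, let two end values of modulus at most $\varepsilon_0$ be given, and let $\Delta\in\mathbb R^2$, $|\Delta|\le\varepsilon_0$. Then there is a continuous piecewise $C^1$ function $e$ on $I$ with these end values such that*

$$|e|+|\dot e|\le K,\qquad -\int_Ie\,\mathrm{col}(q,p+e)=\Delta .$$

*Proof.* Let $\pi=\mathrm{col}(q,p)$ and $G=\int_I\varpi\,\pi\pi^T$. The eigenvalues of $G$ are at least $\mu T$. Seek $e=e_0+\varpi\pi^T\lambda$, where $e_0$ interpolates the end values linearly. The required identity is

$$\lambda=-G^{-1}\Big(\Delta+\int_Ie_0\pi+\mathrm{col}\big(0,\textstyle\int_Ie^2\big)\Big).$$

The right side has norm at most $K(\varepsilon_0+|\lambda|^2)$. For small $\varepsilon_0$ it maps the ball $|\lambda|\le2K\varepsilon_0$ into itself, and Brouwer's theorem applies. □

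From now on put

$$m=3\ \text{ if }\ l=1,\qquad m=2\ \text{ if }\ l\ge2 .$$

**Lemma 4.** *For every $R\ge K$ there is a period $\Theta\le KR^{m-1}$, the same for all $(\theta,\Gamma)\in\mathcal K$, with the following property. For any $t_0$ and either sign $\pm$, there are a piecewise continuous input $w$ and a solution of (2) on $[t_0,\infty)$ such that:*

1. *$\pm g^TC^Tz\ge cR$ on the intervals $[t_j,t_j+c/R]$, where $t_j=t_0+j\Theta$, $j=0,1,\dots$;*
2. *$|z(t)|+|w(t)|\le K$ whenever $w(t)\neq0$;*
3. *$V\le KR^2$ at all times.*

*If $l=1$, then $w(t)$ is a scalar multiple of $B_L$.*

*Proof for $l=1$.* We construct a cycle through the state

$$\zeta_1=e+p=\pm1,\qquad k=R,\qquad h=0. \tag{12}$$

*Step 1: reaching (12).* Solve (7) with $f=e$ backward in time from (12). Reversing time and the signs of $k,h$ gives (7) with $f=-e$, reflected $p,q$, and initial data $|e|\le1+P$, $k=-R$, $h=0$. This is the case $n=1$, $A_L=-1$, $B_L=C=g=\theta=1$, $\Gamma=I$, $\psi_0=0$ of (2). By Lemma 1, $|e|$ and $|\kappa|$ are at most $\varepsilon_0/2$ from time $O(R^2)$ on.

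We claim that $|e|\le K$ along this reversed solution, uniformly in $R$. The function $r$ of Lemma 2 is nonincreasing. Put $\delta_1=\mu/(2P^2)\le1/2$, and let $t_*$ be the first time at which $k+\delta_1r\ge0$. Before $t_*$,

$$\tfrac d{dt}|e|\le r(P-\delta_1|e|),$$

so $e$, $\dot k$ and $\dot h$ are $O(1)$. If $t_*=\infty$, the claim follows. Otherwise it suffices to bound $r_*=r(t_*)$, because $|e|\le r_*$ afterwards.

We have $|k(t_*)|\le\delta_1r_*$. If $t_*\le T$, then $h(t_*)=O(1)$. If $t_*>T$, put $I=[t_*-T,t_*]$. The increment of $k+\delta_1r$ over $I$ is positive, and its derivative is at most $-\zeta_1^2+p\zeta_1$. Hence $\int_I\zeta_1^2\le P^2T$. Multiply the first equation in (7) by $q$ and integrate over $I$, treating $q\dot e$ by parts. This gives

$$\mu T|h(t_*)|\le|k(t_*)|\,\Big|\int_Iq\zeta_1\Big|+K\le\delta_1P^2Tr_*+K .$$

So $|h(t_*)|\le r_*/2+K$ in both cases. Therefore $r_*\le r_*/\sqrt2+K$, which proves the claim.

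*Step 2: the burst.* Start from (12) at time $0$, with $|\eta|\le K$ and $w=0$. Fix a small $\varepsilon>0$. Consider the maximal interval on which

$$t\le1,\qquad \tfrac12\le|\zeta_1|\le\varepsilon R,\qquad k\ge R/2,\qquad \int_0^t|e|\le1 .$$

On it $h$ and $\eta$ are $O(1)$, so $\frac d{dt}\ln|\zeta_1|=k+O(1)\ge R/3$. Hence $\int_0^t|\zeta_1|^i\le3|\zeta_1(t)|^i/R$ for $i=1,2$, and consequently

$$\int_0^t|e|\le K\varepsilon,\qquad |k-R|\le\frac{K\zeta_1^2}{R}\le K\varepsilon^2R,\qquad \int_0^t|k-R|\le K\varepsilon^2 .$$

For small $\varepsilon$ and large $R$, the interval therefore ends when $|\zeta_1|=\varepsilon R$. Its length is at most $3\ln R/R$, and $\big|\ln|\zeta_1|-Rt\big|\le1$ on it. Thus $\pm\zeta_1\ge\varepsilon R/21$ whenever $\ln(\varepsilon R)-2\le Rt\le\ln(\varepsilon R)-1$. Property 1 follows if (12) is visited at the times $t_j-(\ln(\varepsilon R)-2)/R$.

*Step 3: closing the cycle.* Take $\eta=0$ at the first visit. After each visit keep $w=0$ for a time $K_2R^2$, where $K_2$ is a large constant. By Lemma 1, $|e|$, $|\kappa|$ and $|\eta|$ are then at most $\varepsilon_0/2$. Use Lemma 3 to join $(e,\kappa)$ to the initial point of the arc of duration $K_2R^2$ from Step 1, and follow that arc to (12). Thus $\Theta=2K_2R^2+T+2$.

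On the last two pieces, $e$ and the required $f$ are $O(1)$. This $f$ is produced by a unique input parallel to $B_L$. Since $\Pi w=0$, (5) gives $|\eta|\le K$, with the same $K$ in every cycle. Hence $w=O(1)$. This proves property 2 and justifies the bound on $\eta$ assumed in Step 2. Property 3 follows from (4) and the monotonicity of $r$ in Step 1. □

*Proof for $l\ge2$.* Put $\Lambda=2|b_2|+2$ and $\kappa^0=\Lambda R\,\mathrm{col}(0,-b_2,1,0,\dots,0)$, so that $b^T\kappa^0=0$.

*Step 1: the burst.* Take the solution with $w=0$ that passes through $e=\pm R$, $\eta=0$, $\kappa=\kappa^0$ at time $t_j$. We claim that there are times $t_j'\in[t_j-1,t_j-\frac12]$ and $t_j''\in[t_j+\frac12,t_j+1]$ at which $z$ and $\kappa^T\zeta$ are $O(1)$, and

$$\kappa(t_j')=\kappa^0+\frac{Rb}{|b|}+O(1),\qquad \kappa(t_j'')=\kappa^0-\frac{Rb}{|b|}+O(1). \tag{13}$$

Shift $t_j$ to $0$. By (4), $|z|+|\kappa|\le KR$ for $|t|\le1$, so $|\dot e|\le KR^2$. Hence $\pm e\ge R/2$ and $|\eta|\le K$ on an interval $[0,c/R]$. This is property 1. Since

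$$\tfrac d{dt}\,b^T\kappa\le-\tfrac12e^2+K(1+|\eta|^2),$$

we have $b^T\kappa\le-3c_1R$ at time $c/R$, for some constant $c_1>0$. As long as $t\le1$ and $|\eta|\le R^{1/4}$, it follows that $b^T\kappa\le-2c_1R$, and hence

$$\tfrac d{dt}|e|\le-c_1R|e|+KR(1+|\eta|),\qquad \tfrac d{dt}|\eta|\le K_3(|e|+|\eta|).$$

Gronwall's inequality for $1+|\eta|+K_3|e|/(c_1R)$ gives $|\eta|\le K$. So these estimates hold up to $t=1$, and

$$|e|\le K+KR\exp(-c_1Rt),\qquad \int_0^1|e|\le K,\qquad \int_0^1e^2\le KR .$$

For $t\in[\frac12,1]$ we conclude that $z=O(1)$ and $\kappa=\kappa^0-b\int_0^te^2+O(1)$. The identity $\frac d{dt}(e^2+|\kappa|^2)=2ef$ gives $|\kappa|^2=|\kappa^0|^2+R^2+O(R)$. Comparing the two formulas yields $|b|\int_0^te^2=R+O(1)$.

By the mean value theorem, $\dot e=O(1)$ at some $t''\in[\frac12,1]$, and there $\kappa^T\zeta=O(1)$. All bounds used are preserved under $(t,\kappa)\mapsto(-t,-\kappa)$, which gives $t'$. The claim is proved.

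*Step 2: the return.* Let $\Theta=K_4R$ with a large constant $K_4$. We join consecutive burst arcs on $I=[t_j'',t_{j+1}']$.

First choose $e$. On the first unit of time take it linearly to zero, and on the last unit take it linearly from zero to its end value. The remaining required increment of $(h,k)$ has norm at most $3R$. Split it into $\lceil3R/\varepsilon_0\rceil$ equal parts and realize each by Lemma 3 with zero end values. Put $e=0$ for the rest of the time.

Then $e,\dot e=O(1)$, and $(h,k)$ stays within $O(1)$ of the segment joining its end values. By (13), the increment of $k$ is at least $cR$. It is also at most $-\int_Iep\le P(\Theta\int_Ie^2)^{1/2}$. Hence $\int_I\varpi e^2\ge cR$.

For the other components use the variables

$$X=\mathrm{col}(\tfrac12|\kappa|^2,\kappa_3,\dots,\kappa_l),\qquad Y=\mathrm{col}(\kappa^T\zeta,\zeta_3,\dots,\zeta_l).$$

On the half-space $\kappa_2>0$, which contains both end points, the remaining adaptation equations are equivalent to $\dot X=-eY$. The end values of $Y$ are $O(1)$, and those of $X$ differ by $O(R)$.

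Put $Y=Y_0+\varpi e\lambda$. Here $Y_0$ has the required end values, is linear on the first and last units of time, and vanishes in between. Since $\int_I\varpi e^2\ge cR$, a constant vector $\lambda=O(1)$ gives the required increment of $X$. Moreover, $X$ stays within $O(1)$ of the segment joining its end values.

Along this path $h=O(1)$, $|k|\le(\Lambda|b_2|+1)R+O(1)$ and $\sum_{i\ge3}\kappa_i^2\le R^2+O(R)$. Therefore

$$\kappa_2^2\ge\big(\Lambda^2(1+b_2^2)-(\Lambda|b_2|+1)^2\big)R^2-O(R)=(2\Lambda-1)R^2-O(R)\ge R^2 .$$

So the path remains in the half-space. Solving the first component of $Y$ for $\zeta_2$ gives $\zeta_2=O(1)$, hence $\dot\kappa=O(1)$ and $\dot\zeta_2=O(1)$.

By the surjectivity noted in Section 2.1, there is $z(t)$ with $z,\dot z=O(1)$ that produces this $\zeta$ and has the required end values. Its component in the kernel of that map is interpolated linearly. Define $w$ from the first equation in (2). It is bounded because $\kappa^T\zeta$ is bounded. Properties 2 and 3 follow. □

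## 3 Main result

### 3.1 Problem statement. Adaptive controller structure

As in [1], the leader and the nodes are

$$\dot{\bar x}=A_L\bar x+B_L(\bar u+\psi_0(\bar y)),\qquad \bar y=C^T\bar x,$$

$$\dot x_i=A_ix_i+B_iu_i+B_L\psi_0(y_i)+\sum_{j=1}^d\alpha_{ij}(t)\varphi_{ij}(x_i-x_j),\qquad y_i=C^Tx_i\in\mathbb R^l .$$

The matrices $A_i,B_i$ are unknown. The controller of [1] is

$$u_i=\tau_i^T\sigma_i,\qquad \dot\tau_i=-g^T(y_i-\bar y)\,\Gamma_i\sigma_i,\qquad \sigma_i=\mathrm{col}(y_i,\bar u), \tag{14}$$

and the goal is

$$\lim_{t\to\infty}\big(x_i(t)-\bar x(t)\big)=0,\qquad i=1,\dots,d. \tag{15}$$

Each $\varphi_{ij}$ vanishes at $0$ and has Lipschitz constant $L_{ij}$. The weights $\alpha_{ij}$ are piecewise continuous functions of time.

### 3.2 Synchronization conditions

**Definition 1.** The links have *in-degree at most $\gamma$* if $\sum_j|\alpha_{ij}(t)|L_{ij}\le\gamma$ for all $i$ and $t$. For given nodes and a given leader trajectory, the *threshold* $\gamma_d$ is the supremum of those $\gamma$ for which (15) holds for all such links and all initial values $x_i(0),\tau_i(0)$.

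We impose three assumptions.

**A1)** $B_L\ne0$ and (1) holds. The function $\psi_0$ is globally Lipschitz and $g$-monotonically decreasing.

**A2)** $A_L=A_i+B_i\nu_i^TC^T$ and $B_L=\theta_iB_i$ for some $\nu_i\in\mathbb R^l$ and $\theta_i>0$. All pairs $(\theta_i,\Gamma_i)$ lie in a compact set $\mathcal K$ as in Section 2.1, independent of $d$.

**A3)** $\bar u\in C^1$, the functions $\bar x,\bar u,\dot{\bar u}$ are bounded, and $\mathrm{col}(\bar y,\bar u)$ is persistently exciting on $[0,\infty)$.

Denote $\tau_i^*=\mathrm{col}(\nu_i,\theta_i)$ and $E(t)=\max_i\big(|x_i-\bar x|+|\tau_i-\tau_i^*|\big)$.

**Theorem 1.** *Let A1–A3 hold. Put $m=3$ if $l=1$ and $m=2$ if $l\ge2$. There are constants $c,K>0$, independent of $d$, for which the following statements are true.*

1. *If the in-degree is at most $c\,d^{-1/m}$, then every solution satisfies (15), and $\tau_i\to\tau_i^*$.*

2. *If $Kd^{-1/m}\le\gamma\le c$, then there are linear links of in-degree at most $\gamma$ and a solution with*
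$$\max_i|x_i(t)-\bar x(t)|\ge c/\gamma,\qquad E(t)\le K/\gamma\qquad\text{for all }t\ge0 .$$
*For $l=1$ the coupling terms can be taken in the attractive form $\alpha_{ij}(t)B_L\,g\,(y_j-y_i)$ with $\alpha_{ij}\ge0$, and with at most one nonzero weight for each $i$ and $t$.*

3. *If the in-degree is at most $\gamma\le c$ and $E(0)\le c/\gamma$, then (15) holds for every $d$.*

*In particular, for all sufficiently large $d$,*

$$c\,d^{-1/m}\le\gamma_d\le K\,d^{-1/m}.$$

*Proof.* Assumption A3 implies $\operatorname{rank}C=l$. Extend $\bar\sigma$ evenly to $t<0$, which preserves persistent excitation with $T$ doubled. By A2, the errors $z_i=x_i-\bar x$ and $\tilde\tau_i=\tau_i-\tau_i^*$ obey (2) with input $w_i=\sum_j\alpha_{ij}\varphi_{ij}(z_i-z_j)$. If the in-degree is at most $\gamma$, then

$$|w_i|\le\gamma\big(|z_i|+\max_j|z_j|\big). \tag{16}$$

By (4), $\sum_iV_i$ grows at most exponentially, so solutions exist for all $t\ge0$.

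*Statement 1.* Apply Lemma 2 if $l=1$, or integrate (4) if $l\ge2$. Summing over the nodes and using (16), we get

$$\sum_iV_i(t)+\int_0^t\sum_i|z_i|^m\le\mathrm{const}+Kd\,(2\gamma)^m\int_0^t\sum_i|z_i|^m ,$$

where the first term on the right does not depend on $t$. If $Kd(2\gamma)^m<1$, then all $V_i$ are bounded and $z_i\in L_m$. The derivatives $\dot z_i$ are then bounded, so $z_i\to0$ by Barbalat's lemma. Hence $w_i\to0$, and Lemma 1 gives $V_i\to0$.

*Statement 2.* Let $\mathcal B=\{B_L\}$ if $l=1$, and let $\mathcal B$ be the standard basis of $\mathbb R^n$ if $l\ge2$. Take a large $R$, and let $c,\Theta$ be as in Lemma 4.

For each $\mathbf b\in\mathcal B$ and each sign, form a group of $\lceil\Theta R/c\rceil$ nodes. Assign to its members the solutions of Lemma 4 with that sign and with $t_0=0,-c/R,-2c/R,\dots$. The burst intervals of each group cover $[0,\infty)$. At most $KR^m$ nodes are used. Any other nodes are left unlinked, with zero errors.

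If node $j$ belongs to a group with vector $\mathbf b$, put $\varphi_{ij}(x)=-\mathbf b\,g^TC^Tx$ for $i\ne j$. Expand the input required by node $i$ as $w_i=\sum_{\mathbf b\in\mathcal B}w_{i\mathbf b}\,\mathbf b$. When $w_{i\mathbf b}(t)\ne0$, let $j$ be the first node that is in a burst interval in the group with vector $\mathbf b$ and the sign of $w_{i\mathbf b}(t)$. Set

$$\alpha_{ij}(t)=\frac{w_{i\mathbf b}(t)}{g^TC^T\big(z_j(t)-z_i(t)\big)},$$

and set all other weights to zero.

By properties 1 and 2 of Lemma 4, the denominator has the sign of the numerator and modulus at least $cR/2$. Thus $0\le\alpha_{ij}\le K/R$, and the in-degree is at most $K_5/R$ for a constant $K_5$. These links produce exactly the inputs $w_i$, so the chosen trajectories solve the closed-loop network.

Take $R=K_5/\gamma$. The conditions on $\gamma$ ensure that $R$ is large enough and that enough nodes are available. The two error bounds follow from properties 1 and 3.

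*Statement 3.* By Lemma 1 and (16), the function $\bar U=\max_iU_i$ satisfies

$$\dot{\bar U}\le\Big(K\gamma^2-\frac{c}{1+\bar U}\Big)\bar U .$$

It tends to zero if $K\gamma^2(1+\bar U(0))<c$. This holds when $\gamma$ and $\gamma E(0)$ are sufficiently small. □

*Remark 1.* By statements 2 and 3, for small $\gamma$ and $d\ge K\gamma^{-m}$ the guaranteed radius of attraction per node has exact order $1/\gamma$.

*Remark 2.* The number $m$ is the largest exponent $s$ for which the loop (2) has finite $L_s$ gain from $w$ to $z$, allowing a bias that depends on the initial state. Finiteness at $s=m$ follows from Lemma 2 and (4). Along the solutions of Lemma 4, the time average of $|z|^s$ is at least a constant multiple of $R^{s-m}$, while $|w|\le K$. This excludes $s>m$.

*Remark 3.* The dependence on $d$ disappears in three neighboring settings, by standard arguments. Let $\lambda_*$ be the condition number of $H$, and let $\gamma<\rho/(4\sqrt{\lambda_*})$. By (16), $|w_i|_H\le2\gamma\sqrt{\lambda_*}\max_j|z_j|_H$. Then (15) holds for every $d$ in each of the following cases.

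(a) *The weights are constant* (cf. [4]). By Minkowski's inequality the same bound holds for the $L_2[0,t]$ norms. Integrating (4) at a node where the norm of $z_i$ is largest bounds all these norms uniformly in $t$. Then all $V_i$ are bounded, and Barbalat's lemma applies.

(b) *The gains are frozen at $\tau_i^*$* (cf. [5]). Then $\max_i|z_i|_H^2$ decays at rate at least $\rho-4\gamma\sqrt{\lambda_*}$.

(c) *An adaptive damping term of the Gavel–Šiljak type* [12] *is added.* Add $-\ell_i\,g^T(y_i-\bar y)$ to $u_i$, where $\dot\ell_i=(g^T(y_i-\bar y))^2$. For any $G>0$, at each node,

$$\frac d{dt}\Big[e^2+|\kappa|^2+\frac{a^2\theta}{\beta}\Big(\frac{\beta\ell}{\theta}-G\Big)^2\Big]=2ef-2Ge^2\le-Ge^2+\frac{f^2}G .$$

By (5), $\Psi=\max_i|\eta_i|_H^2$ satisfies $\dot\Psi\le-c\Psi+K\sum_ie_i^2$, with constants now depending on $\gamma$. Also $\sum_if_i^2\le Kd(\Psi+\sum_ie_i^2)$. For large $G$, the sum of $\Psi$ and all the bracketed functions has derivative at most $-\frac c2(\Psi+\sum_ie_i^2)$. Barbalat's lemma again gives (15). The number $G$ appears only in the analysis.

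## 4 Example. Network of Chua circuits

The circuits of [1] have $B_L=C=\mathrm{col}(1,0,0)$, $g=1$ and

$$A_L=\begin{pmatrix}-1&0&0\\1&-1&1\\0&-30&0\end{pmatrix},\qquad \psi_0(y)=\frac{117}{35}\big(|y+1|-|y-1|-2y\big).$$

The lower right $2\times2$ block of $A_L$ is Hurwitz. If $H_2$ is a strict Lyapunov matrix for it, then (1) holds with $H=\operatorname{diag}(1,\varepsilon H_2)$ for small $\varepsilon$. The function $\psi_0$ is Lipschitz, nonincreasing, and zero on $[-1,1]$. So A1 holds. Let the nodes satisfy A2.

Consider the leader motion

$$\bar x_1=\tfrac12(\sin t+\sin2t),\qquad \bar u=\dot{\bar x}_1+\bar x_1 .$$

The vector $\mathrm{col}(\bar u,\bar x_1,\bar x_2)$ converges exponentially to a periodic function. A linear relation with coefficients $\lambda_0,\lambda_1,\lambda_2$ among the components of that function would make the polynomial

$$\big(\lambda_0(s+1)+\lambda_1\big)(s^2+s+30)+\lambda_2s$$

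vanish at $\pm\mathrm i$ and $\pm2\mathrm i$. Its degree is at most three, so all $\lambda_j$ are zero. Thus the vector is persistently exciting, and A3 holds.

By Theorem 1, $\gamma_d$ has order $d^{-1/3}$. Synchronization can be lost under couplings $\alpha_{ij}(t)(x_{j1}-x_{i1})$ in the first equation, with $0\le\alpha_{ij}\le Kd^{-1/3}$.

Now let each controller also measure $x_{i2}$, and take $g=\mathrm{col}(1,0)$. Assumptions A1–A3 remain valid, with $\nu_i$ extended by a zero and $\Gamma_i$ enlarged accordingly. The circuits and the leader are unchanged, but the threshold falls to order $d^{-1/2}$.

## 5 Conclusions

Under A1–A3 and arbitrarily varying links, the in-degree tolerated by the controller (14) has exact order $d^{-1/3}$ for one measured output and $d^{-1/2}$ for several. Thus the factor $1/d$ in [1] can be improved but not removed in this setting. One additional adaptive damping gain per node removes the dependence on $d$.

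These are worst-case results. The weights in statement 2 are fitted to a particular solution and switch on a time scale of order $\gamma$. The optimal constants, and the threshold under a prescribed dwell time, are not determined here.

## References

[1] A. L. Fradkov and I. A. Junussov, "Decentralized adaptive synchronization in nonlinear dynamical networks with nonidentical nodes," arXiv:0912.2285, 2009. See also *Int. J. Adapt. Control Signal Process.*, vol. 27, pp. 729–740, 2013.

[2] A. L. Fradkov and G. K. Grigor'ev, "Decentralized adaptive control of synchronization of dynamic system networks at bounded disturbances," *Avtomatika i Telemekhanika*, no. 5, pp. 137–155, 2013.

[3] A. Selivanov, A. Fradkov and E. Fridman, "Passification-based decentralized adaptive synchronization of dynamical networks with time-varying delays," *J. Franklin Inst.*, vol. 352, pp. 52–72, 2015.

[4] P. A. Ioannou, "Decentralized adaptive control of interconnected systems," *IEEE Trans. Automat. Control*, vol. 31, pp. 291–298, 1986.

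[5] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, pp. 507–512, 2018.

[6] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, pp. 247–258, 1985.

[7] K. S. Narendra and A. M. Annaswamy, "Robust adaptive control in the presence of bounded disturbances," *IEEE Trans. Automat. Control*, vol. 31, pp. 306–315, 1986.

[8] B. M. Jenkins, A. M. Annaswamy, E. Lavretsky and T. E. Gibson, "Convergence properties of adaptive systems and the definition of exponential stability," arXiv:1511.03222, 2015.

[9] F. Mazenc, M. de Queiroz and M. Malisoff, "Uniform global asymptotic stability of a class of adaptively controlled nonlinear systems," *IEEE Trans. Automat. Control*, vol. 54, pp. 1152–1158, 2009.

[10] A. Loría, E. Panteley and M. Maghenem, "Strict Lyapunov functions for model-reference adaptive control based on the Mazenc construction," *Proc. Congreso Nacional de Control Automático*, Puebla, 2019, hal-02367914.

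[11] E. D. Sontag and A. R. Teel, "Changing supply functions in input/state stable systems," *IEEE Trans. Automat. Control*, vol. 40, pp. 1476–1478, 1995.

[12] D. T. Gavel and D. D. Šiljak, "Decentralized adaptive control: structural conditions for stability," *IEEE Trans. Automat. Control*, vol. 34, pp. 413–426, 1989.
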